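# GRADED SLATER POINTS AND MULTIPLIERS WITHOUT CONSTRAINT QUALIFICATION FOR SUBANALYTIC CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

We study the feasible, finite-dimensional convex program

(P) minimize $f(x)$, subject to $g(x)\in -S$, $x\in\Omega$,

where $S$ is a closed pointed convex cone with interior, $\Omega$ is compact, and the data are continuous and globally subanalytic (for instance semialgebraic). We show that the space of slacks has an essentially unique rational grading for which the graded program and its dual both satisfy Slater's condition. The graded program characterizes optimality and gives the leading terms of the perturbed value and of the diverging multipliers.

For affine constraints over a pointed hyperbolicity cone of degree $d$, with nonempty bounded solution set, the weights obey a midpoint law and have a common denominator $\nu\le 2^{d-1}$. This case includes semidefinite constraints of order $d$. The grading determines the best Hölder error bound exponent of each such system, and the exponents below $1$ that occur are exactly the rationals in $(0,\frac12]$. For a strictly feasible hyperbolic program with nonempty bounded optimal set, we identify the limit of the central path and show that the path is analytic in the $\nu$-th root of its parameter.

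Key words: Cone-convex Program, Equality Set, Slater's Condition, Strict Complementarity, Marginal Value, Error Bound, Hyperbolic Polynomial, Central Path.

## 1. Introduction

The subject of this paper is the program

$$\text{(P)}\qquad\begin{array}{ll}\text{minimize}& f(x),\\ \text{subject to}& g(x)\in -S,\quad x\in\Omega,\end{array}$$

with $f$ convex and $g$ $S$-convex, when Slater's condition fails. Borwein and Wolkowicz [3] characterized optimality in this situation. They isolated the *equality set*, formed by those $q$ in the polar cone for which $qg$ vanishes at every feasible point. These constraints, and a remainder, are left unpriced, and the standard Lagrange multiplier theorem is applied to the others. Facial reduction [4] continues this line.

Such a reduction preserves the feasible set, but it discards what multipliers ordinarily measure, namely the response of the program to a relaxation of its constraints. We ask whether there is a program that satisfies Slater's condition and retains this information.

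Relax the constraint to $g(x)-te\in -S$, where $e\in\operatorname{int}S$. For subanalytic data and compact $\Omega$, each scalar constraint $q$ acquires a largest slack of order $t^{w(q)}$, and the equality set consists of the $q$ with $w(q)>0$. For a single $q$ this is just a Puiseux expansion. Our main theorem says that one linear grading, independent of $t$ and $e$, normalizes all the constraints at once. The rescaled problems converge, and their limit has a primal and a dual Slater point. Conversely, these two points certify that the grading is the right one. For linear inequalities this is the Goldman–Tucker theorem [9].

We then determine which weights can occur for affine constraints over a hyperbolicity cone. They are midpoints of absorption probabilities of a fair random walk with at most $d$ states.

The closest earlier results concern two of the applications.

*Error bounds.* Sturm [20] bounds the Hölder exponent of a semidefinite system from below in terms of its singularity degree. Partial converses appear in [19], explicit constants in [15], and optimal worst-case exponents for $p$-cones in [13]. We obtain the exact exponent of each bounded feasible hyperbolic system.

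*The central path.* Without strict complementarity, the semidefinite central path need not converge to the analytic center of the optimal set [11]. Its asymptotics are known for a special degenerate class [5]. Basu and Mohammad-Nezhad [2] show that it is analytic in a root of its parameter, of order at most $2^{O(m^2+n^2m+n^4)}$ for $n\times n$ matrices and $m$ constraints. We obtain $2^{n-1}$, which is best possible within a factor of two.

Several ideas have precedents. Weighted limits of smooth convex functions of finite type were studied by Schulz [18], and a canonical filtration attached to a degenerate object recalls Kempf's theory [12]. Midpoint relations coming from $2\times2$ minors appear in [1, 16]. Hyperbolic polynomials have no minors, and our argument for them is different.

Unlike [3], we work in finite dimensions with subanalytic data. Example 6.5 shows that some restriction on the data is necessary. We do not claim an efficient algorithm for finding the grading.

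Section 2 collects the preliminaries, of which Lemma 2.1 supplies the fixed coordinates. Section 3 proves the main theorem (Theorem 3.1). Section 4 derives the optimality criterion and the marginal value formula (Theorem 4.1). Section 5 treats hyperbolic constraints (Theorem 5.1 and its corollaries), and Section 6 gives examples.

## 2. Preliminaries

Let $Y$ be a Euclidean space. We write $qy$ for the value of $q\in Y^*$ at $y$. A cone $S\subset Y$ is *proper* if it is closed, convex and pointed and has nonempty interior. Its *polar* is $S^+=\{q: qy\ge0\text{ for all }y\in S\}$, and $y\le z$ means $z-y\in S$.

All asymptotic statements refer to $t\downarrow0$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants.

We call a set or map *tame* if it is globally subanalytic. Semialgebraic sets are tame. So is the restriction to a compact semialgebraic set of a function analytic near that set. We use two facts from [6]:

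- A set defined from tame sets by a first-order formula is tame.
- A tame real function of $t$ either vanishes for small $t$ or is $\sim ct^w$, with $c\ne0$ and $w$ rational.

Limits of sets are taken in the sense of Painlevé and Kuratowski. A tame family of closed sets $D_t$ has a limit, because $\operatorname{dist}(y,D_t)$ has a limit in $[0,\infty]$ for every $y$. For closed convex sets $D_t\to D$ and $E_t\to E$, the following are standard [17, Chapter 4].

(L1) A compact subset of $\operatorname{int}D$ lies in $D_t$ for small $t$.

(L2) If $D$ is nonempty and bounded, then the $D_t$ are uniformly bounded for small $t$, and $\max_{D_t}q_t\to\max_Dq$ whenever $q_t\to q$.

(L3) If $D\cap\operatorname{int}E\neq\emptyset$, then $D_t\cap E_t\to D\cap E$.

A *grading* $W$ is a decomposition $Y=\bigoplus Y_w$ into nonzero subspaces indexed by rational *weights* $w\in[0,1]$. We put $Y_w=\{0\}$ for all other $w$. We write $y_w$ for the components of $y$, and $Y_{\le w}=\bigoplus_{v\le w}Y_v$. The map $t^W$ multiplies $Y_w$ by $t^w$. In particular, $t^{-W}(te)\to e_1$ for every $e\in Y$.

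For a closed convex tame set $D$, the *graded set* is

$$\hat D=\lim_{t\downarrow0}t^{-W}D .$$

It is closed, convex and invariant under every $s^W$, $s>0$. The *order* $w(q)$ of a functional $q\neq0$ is the least $w$ such that $q$ does not vanish on $Y_w$. Its *leading part* is $\hat q=\lim t^{-w(q)}qt^W$.

The graded set of a subspace $M$ is found by linear algebra. Choose a basis $(m_i)$ adapted to the flag $M\cap Y_{\le w}$, and let $w_i$ be the largest weight occurring in $m_i$. The vectors

$$t^{w_i}t^{-W}m_i=\sum_{w\le w_i}t^{w_i-w}(m_i)_w \tag{2.1}$$

form a basis of $t^{-W}M$ and have linearly independent limits. These limits form a basis of $\hat M$. In particular, $\hat M$ contains the components of each of its elements.

A family of sets is *round* if, for small $t$, its members lie between two fixed balls of positive radius centered at $0$.

**Lemma 2.1.** *Let $(B_t)_{t>0}$ be a tame family of compact convex symmetric neighbourhoods of $0$ such that*

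$$B_t\subset B_{st}\subset sB_t\quad\text{for all }s\ge1. \tag{2.2}$$

*Then there is a grading, with mutually orthogonal $Y_w$, for which $t^{-W}B_t$ is round.*

**Proof.** For $q\ne0$ we have $\max_{B_t}q\sim ct^{\omega(q)}$ with $c>0$ and $\omega(q)$ rational. By (2.2), $0\le\omega(q)\le1$. The sets $\{q:\omega(q)\ge w\}\cup\{0\}$ are nested subspaces. Taking successive orthogonal complements gives $Y^*=\bigoplus Y^*_w$, with $\omega(q)=w$ for every nonzero $q\in Y_w^*$. Let $W$ be the dual grading of $Y$.

For nonzero $q\in Y_w^*$, the maximum of $q$ on $t^{-W}B_t$ is $t^{-w}\max_{B_t}q$, which has a finite positive limit. Hence the sets $t^{-W}B_t$ are uniformly bounded, and no such $q$ vanishes on their limit $B$.

Next, $t^{-W}B_{2t}=2^W(2t)^{-W}B_{2t}\to2^WB$. So (2.2) gives $2^WB\subset2B$, and the span of $B$ is invariant under $2^W$. Its annihilator is therefore the sum of its intersections with the eigenspaces $Y_w^*$. We have just seen that these intersections are zero. Thus the convex symmetric set $B$ is a neighbourhood of $0$, and (L1) completes the proof. ∎

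**Lemma 2.2.** *Let $S$ be a proper cone and $D$ a closed convex set meeting $S$. Then $D\cap S$ is bounded if and only if some $q\in\operatorname{int}S^+$ is bounded above on $D$.*

**Proof.** Sufficiency is clear. Suppose there is no such $q$. Separating $\operatorname{int}S^+$ from the convex cone of functionals bounded above on $D$, we find a nonzero $h\in S$ with $qh\le0$ for all these functionals. Then $h$ is a recession direction of $D$, and hence of $D\cap S$. ∎

## 3. The graded Slater condition

In this section $S$ is a proper tame cone, and $C$ is a closed convex tame set such that $C\cap S$ is nonempty and bounded. For the constraints of (P), the relevant choice is $C=-g(\Omega)-S$.

Fix $e\in\operatorname{int}S$. For $t\ge0$ define the *relaxed slack sets* and their *order hulls* by

$$F_t=(C+te)\cap S,\qquad B_t=\{y:-z\le y\le z\text{ for some }z\in F_t\}.$$

Both are convex, and they are compact by Lemma 2.2 and the pointedness of $S$.

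**Theorem 3.1.** *For a grading $W$, the following are equivalent.*

(i) *The cone $\hat S$ is proper, the set $\hat C+e_1$ meets $\operatorname{int}\hat S$, and some functional in $\operatorname{int}\hat S^+$ is bounded above on $\hat C$.*

(ii) *The family $t^{-W}B_t$ is round.*

*Gradings with these properties exist; we call them regular. Regularity does not depend on $e$, and all regular gradings have the same subspaces $Y_{\le w}$.*

*For a regular grading, $Y_0$ is the span of the smallest face of $S$ containing $C\cap S$. Moreover, $\hat F=(\hat C+e_1)\cap\hat S$ is compact, and*

$$t^{-W}F_t\to\hat F,\qquad \max_{F_t}q\sim t^{w(q)}\max_{\hat F}\hat q\quad\text{for }0\neq q\in S^+, \tag{3.1}$$

*where the last maximum is positive.*

**Proof.** (i) ⇒ (ii): By (L3), $t^{-W}F_t\to\hat F$. By Lemma 2.2 and (L2), these sets are uniformly bounded.

Suppose that $h_t\in t^{-W}B_t$ and $\|h_t\|\to\infty$ along a sequence. There are bounded $z_t$ with $z_t\pm h_t\in t^{-W}S$. A cluster point $h$ of $h_t/\|h_t\|$ then satisfies $\pm h\in\hat S$, contrary to pointedness. So $t^{-W}B_t$ is uniformly bounded.

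Now take $z_t\in t^{-W}F_t$ converging to a point of $\operatorname{int}\hat S$. By (L1), $t^{-W}S$ contains a ball of fixed radius about $z_t$. Hence $t^{-W}B_t$ contains the ball of that radius about $0$.

(ii) ⇒ (i): We average, as in [3, Lemma 2.2]. There is a basis $u_1,\dots,u_N$ of $Y$ with $t^Wu_i\in B_t$ for small $t$. Choose $z^i_t\in F_t$ with $z^i_t\pm t^Wu_i\in S$, and let $z_t\in F_t$ be their mean. Then

$$z_t\pm N^{-1}t^Wu_i\in S\quad\text{for all }i. \tag{3.2}$$

Since $F_t\subset B_t$, the points $t^{-W}z_t$ converge along some sequence to a point $\hat z\in\hat C+e_1$. By (3.2), $\hat z\in\operatorname{int}\hat S$.

Suppose that $\pm h\in\hat S$, and let $R>0$. Then $\hat z\pm Rh\in\operatorname{int}\hat S$. By (L1), $Rh\in t^{-W}B_t$ for small $t$ in the sequence. As $R$ is arbitrary, $h=0$. Thus $\hat S$ is proper.

By (L3), $\hat F$ is the limit of the uniformly bounded sets $t^{-W}F_t$. It is therefore bounded, and Lemma 2.2 supplies the functional.

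Existence: Fix $b\in C\cap S$. Since $b+te\in F_t\cap\operatorname{int}S$, the set $B_t$ is a neighbourhood of $0$ for $t>0$. Let $s\ge1$. If $z\in F_t$, then $z\le z+(s-1)te\in F_{st}$. If $z\in F_{st}$, then $z/s\le z/s+(1-1/s)b\in F_t$. This proves (2.2), and Lemma 2.1 gives a grading satisfying (ii).

Independence of $e$: Let $B'_t$ correspond to $e'\in\operatorname{int}S$, and choose $R\ge1$ with $e'\le Re$. Then $B'_t\subset B_{Rt}\subset RB_t$. The roles of $e$ and $e'$ can be exchanged, so (ii) does not depend on $e$.

Uniqueness: By (ii), the gauge of $B_t$ is uniformly comparable to $\|t^{-W}y\|$. Hence $Y_{\le w}$ is the set of $y$ whose gauge is $O(t^{-w})$, a description that does not involve $W$. In particular, $Y_0$ is the span of $\bigcap_{t>0}B_t$. By compactness this intersection is $B_0$, whose span is that of the smallest face containing $F_0$.

Finally, (3.1) follows from (L3) and (L2). The maximum is positive because $0\ne\hat q\in\hat S^+$ and $\hat F$ meets $\operatorname{int}\hat S$. ∎

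By (3.1), a nonzero $q\in S^+$ vanishes on $C\cap S$ exactly when $w(q)>0$. So the grading refines the equality set of [3] by giving each of its members an order.

For a subspace, no boundedness hypothesis is needed and the conclusion is symmetric.

**Corollary 3.1.** *Let $S$ be a proper tame cone and $L$ any subspace. Let $e\in\operatorname{int}S$ and $\ell\in\operatorname{int}S^+$. Then there is a grading for which $\hat S$ is proper and, with $\ell_0=\lim\ell t^W$,*

$$(\hat L+e_1)\cap\operatorname{int}\hat S\ne\emptyset,\qquad(\hat L^\perp+\ell_0)\cap\operatorname{int}\hat S^+\neq\emptyset .$$

**Proof.** Apply the theorem to $C=\{y\in L:\ell y\le1\}$. By (L3), $\hat C=\{y\in\hat L:\ell_0y\le1\}$. A functional bounded above on this set lies in $\hat L^\perp+\lambda\ell_0$ for some $\lambda\ge0$. Add $\ell_0\in\hat S^+$ to the functional in (i) and divide by $1+\lambda$. ∎

For the nonnegative orthant, $B_t$ is comparable to a box, so $W$ may be taken diagonal. The two conditions then exclude all weights other than $0$ and $1$, and they say that $L$ and $L^\perp$ contain strictly complementary nonnegative vectors.

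The semidefinite cone is also unchanged by grading.

**Corollary 3.2.** *In Theorem 3.1, let $S$ be the cone of positive semidefinite $n\times n$ matrices. There are an orthonormal basis of $R^n$ and rationals $\alpha_1,\dots,\alpha_n\in[0,1]$ such that giving the entry $(i,j)$ the weight $(\alpha_i+\alpha_j)/2$ defines a regular grading. For this grading, $\hat S=S$.*

**Proof.** Put $|v|_t=\max_{z\in F_t}(v^Tzv)^{1/2}$. These norms are the support functions of bodies satisfying (2.2). By Lemma 2.1, in a suitable orthonormal basis, $|v|_t^2\asymp\sum t^{\alpha_i}v_i^2$ uniformly in $v$. We have $\alpha_i\le1$ because $b+te\in F_t$.

By (3.2) and (ii), the order interval $[-z_t,z_t]$ contains a fixed positive multiple of $B_t$. Hence $v^Tz_tv\asymp|v|_t^2$ uniformly in $v$. So $B_t$ lies between fixed positive multiples of the order interval with endpoints $\pm\operatorname{diag}(t^{\alpha_i})$.

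For the stated grading, $t^W$ is congruence by $\operatorname{diag}(t^{\alpha_i/2})$. This gives (ii) and $\hat S=S$. ∎

When $C$ is affine, a proposed grading of this kind can therefore be verified by linear algebra and two positive definite matrices.

## 4. Optimality and marginal values

We return to (P). Assume that $\Omega\subset R^n$ is compact and convex, that $f$ and $g$ are continuous on $\Omega$, that $S$ is proper, and that all the data are tame. For testing the optimality of a given point, compactness costs nothing when $\Omega$ is closed, since $\Omega$ may be intersected with a ball about that point.

Let $a$ be feasible, and put

$$v(y)=\min\{f(x):g(x)-y\in -S,\ x\in\Omega\}.$$

We treat the objective as one more constraint by setting

$$K=R_+\times S,\qquad C=\{(f(a)-f(x),-g(x)):x\in\Omega\}-K.$$

The set $C$ is closed, convex and tame, and $C\cap K$ is bounded and contains $0$. Let $W$ be a regular grading of $R\times Y$ for $C$ and $K$. Let $q_0$ be the first coordinate functional, and put $\gamma=w(q_0)$.

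For $u\in\operatorname{int}S$, the *graded program* is

$$\kappa(u)=\max\{\hat q_0y:\ y\in\hat C+(1,u)_1,\ y\in\hat K\}. \tag{4.1}$$

By Theorem 3.1, it satisfies Slater's condition and $0<\kappa(u)<\infty$. A *graded multiplier* is a functional $\pi\in\hat q_0+\hat K^+$ such that $\pi y\le\kappa(u)$ on $\hat C+(1,u)_1$. In other words, $\pi-\hat q_0$ is an ordinary Lagrange multiplier for (4.1).

**Theorem 4.1.** *Under the above assumptions, the following hold.*

(a) *The point $a$ solves* (P) *if and only if $\gamma>0$.*

(b) *There is $\lambda\in S^+$ with $f+\lambda g\ge f(a)$ on $\Omega$ if and only if $\gamma=1$.*

(c) *For every $u\in\operatorname{int}S$ we have $f(a)+t-v(tu)\sim\kappa(u)t^\gamma$. In particular, if $0<\gamma<1$, then*

$$v(tu)=v(0)-\kappa(u)t^\gamma+o(t^\gamma).$$

(d) *Let $\lambda_t$ be any Lagrange multiplier of the strictly feasible program defining $v(tu)$. Then $t^{-\gamma}(1,\lambda_t)t^W$ stays bounded, and each of its cluster points is a graded multiplier.*

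**Proof.** Take $e=(1,u)$. Then $\max_{F_t}q_0=f(a)+t-v(tu)$, so (c) follows from (3.1). Compactness gives $v(tu)\to v(0)$, and (a) follows.

The multiplier $\lambda_t\in S^+$ satisfies

$$f(x)+\lambda_t(g(x)-tu)\ge v(tu)\quad\text{for all }x\in\Omega. \tag{4.2}$$

Setting $x=a$ gives $t\lambda_tu\le f(a)-v(tu)$. If $\gamma=1$, then $\lambda_t$ is bounded, and any cluster point has the property in (b). Conversely, a multiplier $\lambda$ as in (b) gives $f(a)-v(tu)\le t\lambda u$, so $\gamma=1$.

For (d), put $\pi_t=t^{-\gamma}(1,\lambda_t)t^W$. This functional is nonnegative on $t^{-W}K$. By (4.2) and (c), it is at most $\kappa(u)+o(1)$ on $t^{-W}(C+te)$. The latter set contains the center of a ball of fixed radius lying in $t^{-W}K$. Hence $\pi_t$ is bounded, and each cluster point $\pi$ is at most $\kappa(u)$ on $\hat C+e_1$.

The functional $\pi_t-t^{-\gamma}q_0t^W$ is also nonnegative on $t^{-W}K$. Therefore $\pi-\hat q_0\in\hat K^+$. ∎

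Part (b) is Gale's criterion [7] in the present notation. Parts (c) and (d) describe what replaces the shadow prices when that criterion fails.

## 5. Hyperbolic constraints

Let $S$ be a proper cone that is the closed hyperbolicity cone of a homogeneous polynomial $p$ of degree $d$. We recall the following from [8, 10]. For $y\in\operatorname{int}S$ we have $p(y)>0$ and

$$p(y+rh)=p(y)\prod_{i=1}^d(1+r\lambda_i(h;y)),$$

with real *eigenvalues* $\lambda_i(h;y)$. They are all nonnegative exactly when $h\in S$. The Hessian of $-\log p$ at $y$ is the positive definite form $\sum\lambda_i(h;y)^2$. The semidefinite cone of order $d$ is the case $p=\det$.

Given a grading, let $\delta$ be the least weighted degree occurring in $p$. Put $p_t=t^{-\delta}p\circ t^W$ and $\hat p=\lim p_t\neq0$.

**Lemma 5.1.** *If $\hat S$ is proper, then $\hat p$ is hyperbolic and its closed hyperbolicity cone is $\hat S$.*

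**Proof.** The polynomial $p_t$ is hyperbolic, with cone $t^{-W}S$. Let $y\in\operatorname{int}\hat S$. By (L1), $y\pm h\in t^{-W}S$ for all small $t$ and all $h$ in a fixed ball. The eigenvalues of such $h$ lie in $[-1,1]$, so $|p_t(y+h)|\le2^dp_t(y)$. Since $\hat p\ne0$, it follows that $\hat p(y)>0$.

By continuity of roots, the eigenvalues for $p_t$ converge to those for $\hat p$, locally uniformly in $h$. The latter are therefore real, and they are nonnegative on $\hat S$. Conversely, suppose they are nonnegative at $h$. Then for each $\varepsilon>0$ we have $h+\varepsilon y\in t^{-W}S$ for small $t$, and so $h\in\hat S$. ∎

The next lemma will be applied to $\hat p$ and $\hat S$.

**Lemma 5.2.** *Suppose that $p\circ t^W=t^\delta p$ and $t^WS=S$ for all $t>0$, and let $y\in\operatorname{int}S$. Then there is a set $A$ of at most $d$ weights such that:*

(a) *every weight is the midpoint of two elements of $A$, possibly equal;*

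(b) *for each $\alpha\in A$ we have $y_\alpha\ne0$, and either $y_\alpha\in S$ or $\alpha$ is the midpoint of two distinct elements of $A$.*

**Proof.** Let $\Lambda$ be the set of weights. For $s\in R^\Lambda$ put $y(s)=\sum s_wy_w$.

Call $\phi\in R^\Lambda$ *strictly concave* if for each $v\in\Lambda$ there is $\theta_v$ such that $\phi(w)<\phi(v)+\theta_v(w-v)$ for all $w\ne v$. These functions form a nonempty open set. For such $\phi$ we claim that

$$y(s(t))\in\operatorname{int}S\text{ for small }t,\quad\text{if each }t^{-\phi(w)}s_w(t)\text{ has a finite positive limit}. \tag{5.1}$$

Indeed, $T_v=t^{\phi(v)-\theta_vv}(t^{\theta_v})^W$ is an automorphism of $S$. It multiplies $Y_v$ by $t^{\phi(v)}$, and each other $Y_w$ by a factor that is $o(t^{\phi(w)})$. Solving a linear system whose matrix tends to the identity, we obtain $y(s(t))=\sum c_v(t)T_vy$, where each $c_v(t)$ has a positive limit. This proves (5.1).

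Write $y^\phi=\sum t^{\phi(w)}y_w$. For each weight $w$ choose $h^w\in Y_w\setminus S$, which is possible since $S$ is pointed. Take $h^w=y_w$ whenever $y_w\notin S$. For rational strictly concave $\phi$, define $\rho_w(\phi)>0$ and its exponent $\chi_w(\phi)$ by

$$\rho_w(\phi)=\min\{r:h^w+ry^\phi\in S\}=-\lambda_{\min}(h^w;y^\phi)\asymp t^{-\chi_w(\phi)} .$$

Expand

$$p(y(s)+rh^w)=\sum_kP_{w,k}(s)r^k .$$

Every monomial of $P_{w,k}$ has degree $d-k$ and weighted degree $\delta-kw$. Choose an open ball $O$ of strictly concave functions on which each nonzero $P_{w,k}$ has one fixed exponent vector $m_{w,k}$ that strictly minimizes $\langle\cdot,\phi\rangle$.

The vector $m=m_{w,0}$ does not depend on $w$. Let $A$ be its support. Then $|A|\le d$, and $y_\alpha\ne0$ for $\alpha\in A$. We show that, on a smaller ball, $2\chi_w$ is a linear form with nonnegative integer coefficients supported in $A$.

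*Monotonicity.* Let $\phi,\psi\in O$ be rational, with $\phi<\psi$ in every coordinate. By (5.1), $y^\psi\le y^\phi$ for small $t$. So the eigenvalues of $y^\psi$ relative to $y^\phi$ lie in $(0,1]$, and each is at least their product $\sigma=p(y^\psi)/p(y^\phi)$. Thus $\sigma y^\phi\le y^\psi\le y^\phi$. It follows that $\rho_w(\phi)\le\rho_w(\psi)\le\rho_w(\phi)/\sigma$, and hence

$$0\le\chi_w(\psi)-\chi_w(\phi)\le\langle m,\psi-\phi\rangle . \tag{5.2}$$

Comparing nearby points with a common upper bound, we see that $\chi_w$ is locally Lipschitz. It therefore extends continuously to $O$.

*Integrality.* Fix a rational $\phi\in O$ and write $\chi=\chi_w(\phi)$. Let $k$ be the number of eigenvalues $\lambda_i(h^w;y^\phi)$ whose magnitude is of larger order than $t^{-\chi}$. Those of the same order are $\sim c_it^{-\chi}$ with $c_i$ real and nonzero, and there is at least one of them.

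Let $\epsilon_1,\epsilon_2$ be the first two elementary symmetric functions of these $c_i$. Since $\epsilon_1^2-2\epsilon_2=\sum c_i^2>0$, we have $\epsilon_j\ne0$ for $j=1$ or $j=2$. The quotients $P_{w,l}/P_{w,0}$ are the elementary symmetric functions of all the eigenvalues. Hence, at $s=(t^{\phi(v)})_v$,

$$P_{w,k+j}/P_{w,k}\sim\epsilon_jt^{-j\chi}.$$

So $2\chi=\langle n,\phi\rangle$, where $n=2(m_{w,k}-m_{w,k+j})/j$ is an integer vector satisfying

$$\sum_vn_v=2,\qquad\sum_vn_vv=2w. \tag{5.3}$$

Only finitely many vectors $n$ can arise. Shrink $O$ so that no two of the corresponding linear forms agree anywhere on it. By continuity, for each $w$ a single $n$ serves on all of $O$.

*Conclusion.* Now (5.2) gives $0\le n\le2m$. By (5.3), there are $\alpha,\beta\in A$ with $\alpha+\beta=2w$ and

$$\chi_w(\phi)=\tfrac12(\phi(\alpha)+\phi(\beta)).$$

This proves (a).

Suppose that $y_w\notin S$, so that $h^w=y_w$. For every $R>0$, (5.1) gives $y^\phi+Rt^{\phi(w)}y_w\in S$ for small $t$. Therefore $\rho_w(\phi)=o(t^{-\phi(w)})$, which rules out $\alpha=\beta=w$. This proves (b). ∎

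For the rest of the section, $C=b+M$ is an affine set and $F=C\cap S$ is nonempty and bounded. We take $b$ in the relative interior of $F$ and fix a regular grading. Since $b\in Y_0$, we have $\hat C=b+\hat M$.

**Theorem 5.1.** *For such a system over a proper hyperbolicity cone of degree $d$, there is a set $A$ of at most $d$ weights with the following properties.*

(a) *Every weight is the midpoint of two elements of $A$, possibly equal.*

(b) *Every $\alpha\in A\cap(0,1)$ is the midpoint of two distinct elements $\alpha^-<\alpha^+$ of $A$, and $\hat M\cap Y_\alpha\ne\{0\}$.*

*Consequently there is a positive integer $\nu\le2^{d-1}$ such that every weight is a multiple of $1/\nu$.*

**Proof.** Theorem 3.1 gives $y\in(b+\hat M+e_1)\cap\operatorname{int}\hat S$, and $q\in\operatorname{int}\hat S^+$ vanishing on $\hat M$. By Lemma 5.1, we may apply Lemma 5.2 to $\hat p$ and $y$. This gives $A$ and (a).

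Let $\alpha\in A\cap(0,1)$. Then $0\neq y_\alpha\in\hat M$, so $qy_\alpha=0$. Hence $y_\alpha\notin\hat S$, and (b) follows from Lemma 5.2(b).

Let $r=|A\cap(0,1)|$. If $r=0$, take $\nu=2$, or $\nu=1$ when $d=1$. If $r>0$, then (b) forces $0,1\in A$, and so $r\le d-2$.

Consider the random walk that moves from each $\alpha\in A\cap(0,1)$ to $\alpha^-$ or $\alpha^+$ with equal probability, and stops at $0$ and $1$. Repeated upward moves reach $1$. So its transition matrix $Q$ on $A\cap(0,1)$ has spectral radius less than $1$. The integer matrix $2I-2Q$ has determinant

$$\Delta=2^r\exp\Big(-\sum_{k\ge1}\frac{\operatorname{tr}Q^k}{k}\Big)\in(0,2^r].$$

By (b), this matrix maps the vector of the $r$ interior elements of $A$ to an integer vector. By Cramer's rule, these elements are multiples of $1/\Delta$. In view of (a), we may take $\nu=2\Delta$. ∎

Thus each $\alpha\in A$ is the probability that the walk started at $\alpha$ stops at $1$. In the semidefinite case, $\det y^\phi\asymp t^{\sum\phi(\alpha_i)}$ for strictly concave $\phi$, so $A$ is the set of the numbers $\alpha_i$ of Corollary 3.2.

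**Corollary 5.1.** *Let $\eta$ be the least positive $w$ with $\hat M\cap Y_w\neq\{0\}$, and put $\eta=1$ if there is none. On every bounded subset of $C$,*

$$\operatorname{dist}(y,F)\le\text{const}\cdot\operatorname{dist}(y,S)^\eta . \tag{5.4}$$

*If $\eta<1$, then no larger exponent is valid on a neighbourhood of $F$ in $C$, and $\eta\le\frac12$.*

**Proof.** It suffices to prove (5.4) when $\operatorname{dist}(y,S)$ is small and positive. Then $y+te\in F_t$, where $t$ is a fixed multiple of this distance.

Write $y=b+\sum t^{w_i}\zeta_im_i$, with $m_i$ as in (2.1). The vector $t^{-W}(y-b)$ is bounded, and the vectors (2.1) converge to a basis of $\hat M$. So the $\zeta_i$ are bounded. Deleting the terms with $w_i>0$, we obtain $y'\in C\cap Y_0$ with $\|y-y'\|=O(t^\eta)$. In particular, $\operatorname{dist}(y',S)=O(t^\eta)$.

Let $E$ be the smallest face of $S$ containing $F$. Hyperbolicity cones are amenable [14]: on the span of a face, the distance to the face is at most a constant times the distance to the cone. Since $Y_0$ is the span of $E$, we get $\operatorname{dist}(y',E)=O(t^\eta)$. The point $b$ lies in the relative interior of $E$. Moving $y'$ a fraction $O(t^\eta)$ of the way towards $b$ therefore gives a point of $C\cap E=F$. This proves (5.4).

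Now let $\eta<1$. The set $\hat F$ has interior in $\hat C+e_1$, so it contains a point $z$ with $z_\eta\neq0$. Choose $z_t\in F_t$ with $t^{-W}z_t\to z$. The point $z_t-te\in C$ is within $O(t)$ of $S$. Its distance from $Y_0\supset F$ is at least a positive multiple of $t^\eta$. So the exponent cannot be improved.

Finally, if $A\subset\{0,1\}$, then $\eta=\frac12$ by Theorem 5.1(a). Otherwise let $\alpha$ be the least positive element of $A$. Then $\alpha^-=0$, and Theorem 5.1(b) gives $\eta\le\alpha\le\frac12$. ∎

**Corollary 5.2.** (a) *Let $z(t)$ maximize $p$ on $F_t$, and let $\hat z$ maximize $\hat p$ on $\hat F$. Then $t^{-W}z(t)$ is an analytic function of $t^{1/\nu}$ at $0$, with value $\hat z$ there. In particular, $z(t)\to\hat z_0$.*

(b) *Let $D$ be an affine set containing $e\in\operatorname{int}S$, and let $c$ be a linear functional that is not constant on $D$. Suppose that the minimum $\mu$ of $c$ on $D\cap S$ is attained on a nonempty bounded set. Take $C=\{y\in D:cy=\mu\}$. Then the central path*

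$$y(\beta)=\arg\min\{cy-\beta\log p(y):y\in D\cap\operatorname{int}S\}$$

*and its dual $\beta\nabla\log p(y(\beta))$ are analytic functions of $\beta^{1/\nu}$ at $0$, where $\nu\le2^{d-1}$. The limit of $y(\beta)$ is $\hat z_0$.*

**Proof.** (a) Put $\tau=t^{1/\nu}$. The point $t^{-W}z(t)$ maximizes $\log p_t$ over the part of $b+t^{-W}(te)+t^{-W}M$ interior to $t^{-W}S$. The coefficients of $p_t$, the vector $t^{-W}(te)$ and the basis (2.1) are all polynomials in $\tau$.

At $\tau=0$ we obtain the problem defining $\hat z$. By Theorem 3.1 and Lemma 5.1, $\hat z$ is an interior critical point with negative definite Hessian. The analytic implicit function theorem continues it to an analytic family of critical points. These are interior by (L1), and they are the maximizers by concavity.

(b) Put $\Gamma=ce-\mu>0$. The set $(C+te)/(1+t)$ is the level set of $c$ in $D$ at height $\mu+\Gamma t/(1+t)$. So $y_t=z(t)/(1+t)$ maximizes $p$ on the part of this level set in $S$. On the direction space of $D$, the gradient $\nabla\log p(y_t)$ is therefore a multiple $\xi(t)c$ of $c$.

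Applying both functionals to $dy_t/dt$ and using (a), we get

$$\xi(t)=\frac{(1+t)^2}{\Gamma}\,\frac{d}{dt}\log p(y_t)=\frac{\delta/\Gamma+\tau k(\tau)}{t},$$

with $k$ analytic. Here $\delta>0$, because $p(z(t))\asymp t^\delta$ and $z(t)$ tends to an optimal point, which lies on the boundary of $S$.

Hence $y_t=y(\beta)$ for $\beta=1/\xi(t)$, and $\tau\mapsto\beta^{1/\nu}$ is an invertible analytic change of variable at $0$. This proves the claims about $y(\beta)$. The dual path equals

$$(1+t)\,\nabla\log p_t(t^{-W}z(t))\circ\beta t^{-W}.$$

It is analytic in $\tau$ because no weight exceeds $1$. ∎

## 6. Examples

**Example 6.1.** We apply Theorem 4.1 to [3, Example 5.4]. Let $f(x)=x_1$, $g(x)=\sqrt{x_1^2+x_2^2}+x_2$, $S=R_+$ and $a=0$, and take $\Omega=[-1,1]^2$.

Give the two slacks $(r,s)$ the weights $\frac12$ and $1$. Then

$$\hat K=R^2_+,\qquad\hat C=\{(r,s):s\le-\tfrac12\max(r,0)^2\}.$$

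For $u=1$ we get $\hat F=\{r\ge0,\ 0\le s\le1-r^2/2\}$. This set is bounded and meets $\operatorname{int}\hat K$, so the grading is regular and $\gamma=\frac12$. Thus $a$ is optimal and has no Lagrange multiplier.

The graded program has value $\sqrt2$ and the unique graded multiplier $(1,1/\sqrt2)$. Hence $v(t)\sim-\sqrt{2t}$ and $\lambda_t\sim1/\sqrt{2t}$.

**Example 6.2.** Every set obeying the midpoint law is realized with blocks of order at most two. Let $A\subset[0,1]$ be a finite set containing $0$, $1$ and $r\ge1$ further elements, each of which is the midpoint of elements $\alpha^-<\alpha^+$ of $A$. Fix $x_0=1$ and $x_1=0$, and impose

$$\begin{pmatrix}x_{\alpha^-}&x_\alpha\\x_\alpha&x_{\alpha^+}\end{pmatrix}\succeq0,\qquad x_\alpha\ge0\qquad\text{for }\alpha\in A\cap(0,1).$$

Downward induction shows that all the variables vanish at a feasible point. After adding $t$ times the identity to every block, the point $x_\alpha=t^\alpha$ is feasible.

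Conversely, let $x$ be feasible for the relaxed system, with $t\le1$. Put $U_\alpha=(|x_\alpha|+t)/t^\alpha$ and $U=\max_AU_\alpha$. Then $U_0\le2$, $U_1=1$, and $U_\alpha\le1+\sqrt{UU_{\alpha^+}}$ for interior $\alpha$. Downward induction gives $U_\alpha\le4U^{1-2^{-r}}$, so $U$ is bounded.

The constraint $x_\alpha\ge0$ therefore has order $\alpha$, and the best error bound exponent is the least positive element of $A$.

For a rational $k/l\in(0,\frac12]$, take $A=\{0\}\cup\{j/l:k\le j\le l\}$. Here $k/l$ is the midpoint of $0$ and $2k/l$, and every other interior element is the midpoint of its neighbours. Together with Corollary 5.1, this shows that the best exponents below $1$ of bounded feasible hyperbolic systems are exactly the rationals in $(0,\frac12]$.

**Example 6.3.** We compute a limit of the kind discovered in [11]. Consider

$$\text{minimize } r,\quad\text{subject to}\quad\begin{pmatrix}u&x\\x&r\end{pmatrix}\succeq0,\quad x\ge0,\quad1-u\ge0 .$$

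The optimal set is $\{r=x=0,\ 0\le u\le1\}$, with analytic center $u=\frac12$.

Give the matrix entries $u,x,r$ the weights $0,\frac12,1$, and give the two scalar slacks the weights $\frac12$ and $0$. Both $S$ and $C$ are invariant under $t^W$. Take $e$ strictly feasible with $r=1$. Then $\hat F=\{r=1,\ x\ge0,\ x^2\le u\le1\}$ is bounded and contains a Slater point, so the grading is regular.

On $\hat F$, the function $(u-x^2)x(1-u)$ is largest at $u=\frac35$, $x^2=\frac15$. By Corollary 5.2, the central path converges to the optimal point with $u=\frac35$.

**Example 6.4.** The bound on $\nu$ is sharp within a factor of two. For $n\ge3$, minimize $x_0$ subject to the constraint of order $n$

$$\begin{pmatrix}1&\xi^T\\ \xi&\operatorname{diag}(x_0,\dots,x_{n-2})\end{pmatrix}\succeq0,\qquad\xi=(x_1,\dots,x_{n-2},0)^T .$$

This is a chain of the type used in [20]. The program is strictly feasible, and its only solution is $0$.

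On the level $x_0=t$ we have $x_i\le t^{2^{-i}}$, and the point with $x_i=t^{2^{-i}}/n$ for $i\ge1$ is feasible. So the last diagonal entry has order $2^{-(n-2)}$. Since $\hat z\in\operatorname{int}\hat S$, we get $x_{n-2}\asymp\beta^{2^{-(n-2)}}$ on the central path. Analyticity in $\beta^{1/\nu}$ therefore requires $\nu\ge2^{n-2}$.

**Example 6.5.** Smoothness cannot replace tameness. Let $\Omega=[0,\frac12]$, $f(x)=-x$ and $S=R_+$. Let $g(x)=\exp(-1/x)$ with $g(0)=0$, which is convex on $\Omega$. The point $0$ is optimal, but $v(t)=-1/\log(1/t)$ for small $t$. No exponent $\gamma$ satisfies Theorem 4.1(c).
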